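# Inference on networks with loops: Weak-coupling guarantees that do not depend on the size of the neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NIB-method treats each group of short loops in a network as one region, so that a large degree does not by itself make inference expensive. The general high-temperature guarantees, however, deteriorate as the regions grow. We remove this dependence. Consider a product measure on $n$ finite-valued variables, reweighted by arbitrary positive functions $\psi_a$ of regions $a$. Let the load $c$ be the largest sum of $1-\min\psi_a/\max\psi_a$ over the regions that contain a node. If $c<1$, the Gibbs sampler has relaxation time at most $n/(1-c)$, whatever the sizes, overlaps and loops of the regions. If $c\le 1/50$, entropy factorizes with constant $3$, and the sampler started from the product measure mixes in $O(n\log n)$ steps. It follows that a translation-invariant interaction on $\mathbb Z^d$ with $c<1$ has only one translation-invariant Gibbs measure. For $c<1$, we also show that the NIB-method has a unique fixed point, whose error per node decays exponentially with the length of the shortest loop of regions, uniformly in their size. Lastly, we show that decay of boundary influence and accuracy at every node can both fail at any positive load.

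## I. Introduction

Belief propagation (BP) loses accuracy on networks with short loops. The KCN-method [2] addresses this by summing exactly over a neighborhood of each node. Hack's **NIB-method** [1] reduces the cost by splitting the neighborhoods into their intersections, which we call regions. Its guiding principle is that the degree of a node should matter only through the correlations it creates.

This raises a question that concerns more than one algorithm. Suppose the regions at each node have, in total, a moderate effect on the distribution. Is inference then easy, and is the NIB-method accurate, however many nodes each region contains?

The available criteria do not answer it. Take regions of size $k$, and let $c$ be the load defined in the abstract.

- Dobrushin's condition, in its standard form for many-body interactions, weights each region by $k-1$ [3, Prop. 8.8], [4]. It requires $c=O(1/k)$.
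- Zero-freeness of the partition function reaches $c=O(1/\sqrt k)$ [5], and gives fast sampling in bounded-degree settings [6].
- Size-free criteria exist for special interactions, such as lattice-gas monomials [7]. For general interactions, analyticity can fail without a weight on the size [8].
- Other mixing criteria bound a discrete Hessian or a matrix of pairwise influences [9, 10], have degree-dependent constants [11], or assume pairwise interactions and a minimum girth [12].

We prove that $c<1$ suffices for fast relaxation, with no condition on the size or geometry of the regions. To our knowledge, no such criterion was known for general positive factors. The same condition controls the average error of the NIB-method when the loops between regions are long. These results cannot come from decay of boundary influence, which we show can already fail for $c$ of order $1/\sqrt k$.

### A. Outline

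Section II fixes the setup, and Section III relates it to the NIB-method. Section IV contains the main results, which allow arbitrary loops. Section V treats the accuracy of the NIB-method, and Section VI the limits of our statements. Proofs are in the appendices.

## II. Networks and regions

Let $\mathcal V$ be a set of $n$ nodes, each carrying a variable in a finite set $X$. Let $\mathcal A$ be a finite family of non-empty subsets of $\mathcal V$, the **regions**, with repetitions allowed. We study

$$p(x)=\frac1Z\,\pi(x)\prod_{a\in\mathcal A}\psi_a(x_a),\qquad \psi_a>0. \tag{1}$$

Except in Claims 2 and 5, $\pi=\prod_i\pi_i$ is a product of arbitrary positive distributions. We discard constant factors, and define the **contrast** of a region and the **load** of the model by

$$\varepsilon_a\equiv1-\frac{\min\psi_a}{\max\psi_a},\qquad c\equiv\max_i\sum_{a\ni i}\varepsilon_a .$$

We write $\Phi_a\equiv\log(\psi_a/\min\psi_a)$ and $\Phi\equiv\sum_a\Phi_a$. Thus $0\le\Phi_a\le\beta_a\equiv-\log(1-\varepsilon_a)$. If $c<1$, then $\prod_{a\ni i}(1-\varepsilon_a)\ge1-c$, and so

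$$\sum_{a\ni i}\beta_a\le\ell\equiv-\log(1-c). \tag{2}$$

A **pinning** $\mu^\tau$ of a distribution $\mu$ is obtained by conditioning on values $\tau$, of positive probability, for some of the variables (possibly none). A pinning of (1) has the same form on the remaining nodes, with no larger load.

The **Gibbs sampler** picks a uniformly random node and resamples it given all the others. Its relaxation time is $n/\mathrm{gap}(\mu)$, where the **gap** is the largest $\kappa$ such that, for all $f$,

$$\kappa\operatorname{Var}_\mu f\le\sum_i\mathbb E_\mu\operatorname{Var}_\mu(f\mid x_{\mathcal V\setminus i}).$$

We denote relative entropy by $\mathrm D(\nu\|\mu)$, and set $J(\nu,\mu)\equiv\mathrm D(\nu\|\mu)+\mathrm D(\mu\|\nu)$. The **incidence graph** joins each region to its nodes. The **girth** of $\mathcal A$ is the least number of regions on a cycle of this graph.

## III. The NIB-method

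In a pairwise network, the neighborhood $N_i^{(r)}$ consists of the edges at $i$ and the cycles through $i$ of length at most $r+2$. The networks that [1] calls $(r_0,r_1)$ **locally dense and globally sparse** (LDGS) satisfy $N_i^{(r_0)}=N_i^{(r_0+r_1)}$ for all $i$.

**Claim 1 (Regions of an LDGS network).** *Let a network be $(r_0,r_1)$ LDGS with $r_1\ge r_0+2$. Then the distinct intersections $N_i^{(r_0)}\cap N_j^{(r_0)}$, for $j\in N_i^{(r_0)}\setminus\{i\}$, partition its edges. Their girth exceeds $2+2r_1/(r_0+2)$.*

We prove Claim 1 in Appendix A. Summing each intersection over the nodes that belong to no other one leaves a function $\psi_a$ of the shared nodes, or **pivots**. When these functions are positive, the law of the pivots has the form (1).

We take logarithmic messages $\eta_{a\to i}:X\to\mathbb R$ modulo constants, and set $\zeta_{i\to a}\equiv\sum_{a'\ni i,\,a'\ne a}\eta_{a'\to i}$. The NIB update is then BP on the incidence graph:

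$$e^{\eta'_{a\to i}(x_i)}\propto\sum_{x_{a\setminus i}}\psi_a(x_a)\prod_{j\in a\setminus i}\pi_j(x_j)e^{\zeta_{j\to a}(x_j)}. \tag{3}$$

The method infers

$$b_i=\frac{\pi_ie^{\sum_{a\ni i}\eta_{a\to i}}}{z_i},\qquad b_a=\frac{\psi_a\prod_{j\in a}\pi_je^{\zeta_{j\to a}}}{z_a},\qquad Z_{\rm NIB}=\prod_az_a\prod_iz_i^{1-d_i},$$

where $z_i,z_a$ are normalization constants and $d_i$ is the number of regions containing $i$.

## IV. Inference with arbitrary loops

Nothing is assumed about the girth in this section.

### A. Variance

The Holley–Stroock argument [13] transfers a variance bound from $\pi$ to $p$ at the price $\prod_a(1-\varepsilon_a)^{-1}$, which is typically exponential in $n$. The following statement lets us pay locally instead. Throughout, $g_a$ denotes a function of $x_a$.

**Claim 2 (Transfer of variance bounds).** *Let $\pi$ be any distribution and $0<\lambda<1$. Assume that, for all pinnings $\tau$ and all $(g_a)$,*

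$$\operatorname{Var}_{\pi^\tau}\Big(\sum_ag_a\Big)\le\lambda\sum_a\frac{\mathbb E_{\pi^\tau}g_a^2}{\varepsilon_a}. \tag{4}$$

*If two functions $f,h$ satisfy $\operatorname{Var}_{\pi^\tau}f\le\mathbb E_{\pi^\tau}h$ for every $\tau$, then $\operatorname{Var}_pf\le\mathbb E_ph/(1-\lambda)$.*

The proof adds one region at a time and applies the Holley–Stroock comparison only to the slack in the inequality. Its use of pinnings is in the spirit of trickle-down arguments [14]. For product measures, (4) holds with $\lambda=c$, which gives our first main result.

**Claim 3 (Gap independent of region size).** *If $c<1$, then:*

1. $\mathrm{gap}(p)\ge1-c$.
2. *For any finite family of sets $B$, weights $w_B>0$ and functions $v_B(x_B)$,*
$$\operatorname{Var}_p\Big(\sum_Bw_Bv_B\Big)\le\frac{\max_i\sum_{B\ni i}w_B}{1-c}\sum_Bw_B\,\mathbb E_pv_B^2. \tag{5}$$
3. *A randomized algorithm estimates $Z$ to relative error $\delta$, with probability at least $3/4$. Its number of operations and evaluations of the $\psi_a$ is polynomial in $n$, $|\mathcal A|$, $|X|$, $1/\delta$ and $1/(1-c)$.*

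We prove Claims 2 and 3 in Appendix B. Unlike (3), the algorithm never sums over the $|X|^{|a|}$ states of a region.

### B. Entropy

For fixed $c<1$, the gap gives mixing from $\pi$ in $O(n^2)$ steps. Our second main result reduces this to $O(n\log n)$ under a smaller, still universal, bound on the load.

**Claim 4 (Entropy factorization).** *Let $c\le1/50$, and let weights $u_B\ge0$ satisfy $\sum_{B\ni i}u_B\ge1$ for all $i$. Then, for every distribution $\nu$,*

$$\mathrm D(\nu\|p)\le3\sum_Bu_B\,\mathbb E_\nu\,\mathrm D\big(\nu(\cdot\mid x_{\mathcal V\setminus B})\,\big\|\,p(\cdot\mid x_{\mathcal V\setminus B})\big). \tag{6}$$

*In particular, the Gibbs sampler started from $\pi$ is within total variation distance $\delta$ of $p$ after $\lceil 3n\log(n/\delta^2)\rceil$ steps.*

We prove Claim 4 in Appendix C by a localization scheme in the sense of [15]. Regions are revealed at random times, much as bonds are placed in [16, 17]. Revealing a large region can destroy a large amount of relative entropy. The new step is to slow its clock wherever $\nu$ is too concentrated, and to remove the remaining interaction in a second stage.

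### C. Two consequences

First, the weak regions may be added to a network that has strong interactions of its own.

**Claim 5 (Stability of fast relaxation).** *Let $\pi$ be the distribution of a pairwise network of maximal degree $D\ge1$, with zeros allowed in its factors. Assume all its pinnings have gap at least $\kappa>0$, and set $K\equiv4(D+1)(1+D^2/\kappa)$. If $Kc<1$, then $\mathrm{gap}(p)\ge\kappa(1-Kc)$.*

The hypothesis holds, for instance, for the bounded-degree hard-core model strictly below its tree uniqueness threshold [18]. The added regions need not respect the geometry of the network.

Second, the weight $|a|-1$ can be dropped from Dobrushin's criterion, with a different constant, if one asks only about translation-invariant states.

**Claim 6 (Lattices).** *Let $(\Phi_a)$ be a translation-invariant interaction on $X^{\mathbb Z^d}$, of possibly infinite range, such that*

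$$\sum_{a\ni0,\ |a|\ge2}\big(1-e^{-(\max\Phi_a-\min\Phi_a)}\big)<1.$$

*Then it has exactly one translation-invariant Gibbs measure.*

We prove Claims 5 and 6 in Appendix D.

## V. The NIB-method with long loops

**Claim 7 (Accuracy independent of region size).** *Let $c<1$.*

1. *The update (3) has a unique fixed point. If $c<1/2$, its iterates converge to it from any initialization, at geometric rate $c/(1-c)$.*
2. *If the girth exceeds $2R$ for an integer $R\ge2$, then the true marginals $p_i$ and the fixed point satisfy*
$$\frac1n\sum_iJ(p_i,b_i)\le\ell^2c^{R-1},\qquad\frac{|\log Z-\log Z_{\rm NIB}|}{n}\le\frac{\ell^2c^{R/2-1}}{2\sqrt{1-c}}.$$

For the networks in Claim 1, one may take $R=1+\lfloor r_1/(r_0+2)\rfloor$. This compares the NIB-method with the true distribution, whereas the LDGS result in [1] compares it with the KCN-method.

We prove Claim 7 in Appendix E. The uniqueness part is close to Heskes's convexity criterion [19]. Standard results on convergence [20] and accuracy [21] go through contraction of worst-case influences or uniqueness on the tree, neither of which follows from $c<1$. Our use of $J$ follows an idea from tree reconstruction [22].

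## VI. Limits of the guarantees

For one Ising edge with no field, the gap equals $2(1-c)/(2-c)$. Hence Claim 3(1) is tight within a factor of two at every load below $1$, and no uniform bound survives as $c\to1$.

If each region is individually weak, a larger load might be admissible. However, the zero-field antiferromagnetic Ising model on $\Delta$-regular graphs, $\Delta\ge3$, leaves the tree uniqueness regime exactly at $c=2$. Beyond that point, it has no polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$ [23].

The average over nodes in Claim 7 cannot be removed.

**Claim 8 (Failure at a single node).** *For every $c_0\in(0,1)$, there are binary models with load at most $c_0$ and regions of size $O(c_0^{-2})$ of each of the following kinds:*

1. *Hypertrees of any depth in which fixing all leaves to $+1$, or all to $-1$, gives the root a mean of that sign and of size at least $c_0/8$.*
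2. *Models of any girth $g\ge3$ in which the NIB marginal at some node has total variation error at least $c_0/16$.*

We prove Claim 8 in Appendix F.

## VII. Conclusion

For positive region factors over a product measure, the load controls inference without reference to the size of the regions:

- If $c<1$, then, for arbitrary loops, the Gibbs sampler has gap at least $1-c$ and $Z$ can be approximated efficiently.
- If $c\le1/50$, entropy factorizes with a universal constant.
- If $c<1$ and the loops between regions are long, the NIB-method is accurate on average, though not necessarily at every node.

We have not proved entropy factorization for all $c<1$, nor found the best load for individually weak regions, which lies between $1$ and $2$. Claim 6 also leaves open whether Gibbs measures that are not translation invariant can exist.

## References

[1] P. Hack, *Belief propagation for networks with loops: The neighborhoods-intersections-based method*, arXiv:2506.13791.

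[2] A. Kirkley, G. T. Cantwell, M. E. J. Newman, Sci. Adv. 7, eabf1211 (2021).

[3] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. (2011).

[4] B. Simon, Commun. Math. Phys. 68, 183 (1979).

[5] A. Barvinok, *Computing the partition function of a polynomial on the Boolean cube* (2017); *On the zeros of partition functions with multi-spin interactions* (2024).

[6] Z. Chen, K. Liu, E. Vigoda, *Spectral independence via stability with applications to Holant-type problems*, FOCS 2021.

[7] G. Gallavotti, S. Miracle-Solé, Commun. Math. Phys. 7, 274 (1968).

[8] R. L. Dobrushin, M. R. Martirosyan, *Nonfinite perturbations of Gibbs fields*, Theor. Math. Phys. 74 (1988).

[9] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong, *Universality of spectral independence with applications to fast mixing in spin glasses*, SODA 2024.

[10] P. Caputo, G. Menz, P. Tetali, *Approximate tensorization of entropy at high temperature*, Ann. Fac. Sci. Toulouse 24 (2015).

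[11] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, E. Vigoda, arXiv:2103.07459.

[12] X. Chen, K. Liu, arXiv:2608.25491.

[13] R. Holley, D. Stroock, J. Stat. Phys. 46, 1159 (1987).

[14] N. Anari, F. Koehler, T.-D. Vuong, *Trickle-down in localization schemes and applications*, STOC 2024.

[15] Y. Chen, R. Eldan, *Localization schemes*, FOCS 2022.

[16] R. G. Edwards, A. D. Sokal, Phys. Rev. D 38, 2009 (1988).

[17] X. Chen, Z. Ju, T. Miao, Y. Yin, X. Zhang, arXiv:2604.10525.

[18] Z. Chen, K. Liu, E. Vigoda, *Optimal mixing of Glauber dynamics*, STOC 2021.

[19] T. Heskes, Neural Comput. 16, 2379 (2004).

[20] S. Tatikonda, M. I. Jordan, arXiv:1301.0605; J. Mooij, H. Kappen, IEEE Trans. Inf. Theory 53, 4422 (2007).

[21] A. Dembo, A. Montanari, N. Sun, arXiv:1110.4821.

[22] C. Külske, M. Formentin, *A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees*, Electron. Commun. Probab. 14 (2009).

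[23] A. Sly, N. Sun, Ann. Probab. 42, 2383 (2014); A. Galanis, D. Štefankovič, E. Vigoda, arXiv:1305.2902.

[24] M. Madiman, A. Barron, IEEE Trans. Inf. Theory 53, 2317 (2007).

[25] A. Anshu, I. Arad, T. Vidick, Phys. Rev. B 93, 205142 (2016).

[26] J. S. Yedidia, W. T. Freeman, Y. Weiss, IEEE Trans. Inf. Theory 51, 2282 (2005).

## Appendix A: Proof of Claim 1

Put $L=r_0+2$ and $L'=L+r_1\ge2L$. Call a cycle short if its length is at most $L$. Divide the edges into classes by the equivalence relation generated by lying on a common short cycle.

*If a class has more than one edge and contains the node $i$, each of its edges lies on a short cycle through $i$.* Some short cycle of the class passes through $i$. Let $\gamma$ be any such cycle, and let $\gamma'$ be a short cycle that shares an edge with it. If $i\in\gamma'$, the edges of $\gamma'$ have the property. Otherwise, since $\gamma\cup\gamma'$ is 2-connected, each edge of $\gamma'$ lies on a cycle through $i$ of length at most $2L$. By the LDGS condition, it then lies on a short one. The property therefore spreads to the whole class.

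It follows that each class has diameter at most $L/2$, and that $N_i^{(r_0)}$ is the union of the classes containing $i$.

*Every cycle of length at most $L'$ lies in one class.* We use induction on the length, short cycles being clear. A cycle with a shortcut splits into two shorter cycles with a common edge, so the induction applies. Suppose instead that the cycle is isometric and longer than $L$. An edge opposite to one of its nodes $i$ then lies on no short cycle through $i$, which contradicts the LDGS condition.

Now take a cycle of $m$ classes, and join its consecutive nodes by geodesics inside these classes. This gives a closed trail of length at most $mL/2$. The trail contains a cycle, which cannot lie within one geodesic and so meets two classes. Hence $m>2L'/L\ge4$. In particular, $N_i^{(r_0)}\cap N_j^{(r_0)}$ is exactly the class that contains both $i$ and $j$. ∎

## Appendix B: Variance bounds

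### 1. Proof of Claim 2

Number the regions $a_1,a_2,\dots$, and let $\mu_j\propto\pi\psi_{a_1}\cdots\psi_{a_j}$. We show by induction on $j$ that, for all pinnings $\tau$ and all functions $g_{a_m}$ with $m>j$,

$$\operatorname{Var}_{\mu_j^\tau}\Big(f+\sum_{m>j}g_{a_m}\Big)\le\mathbb E_{\mu_j^\tau}\Big[\frac h{1-\lambda}+\sum_{m>j}\frac{g_{a_m}^2}{\varepsilon_{a_m}}\Big]. \tag{B1}$$

The case $j=|\mathcal A|$ is the claim. The case $j=0$ follows from the hypotheses and the inequality $\operatorname{Var}(A+B)\le\operatorname{Var}A/(1-\lambda)+\operatorname{Var}B/\lambda$.

Assume (B1) for $j-1$. Fix $\tau$ and $(g_{a_m})_{m>j}$. Let $F$ and $H$ be the functions inside the variance and the expectation in (B1). Write $a=a_j$, $\varepsilon=\varepsilon_a$, $\mu=\mu_{j-1}^\tau$ and $\mu'=\mu_j^\tau$. Then $\mu'=\mu\psi/z$, where $\psi=\psi_a/\max\psi_a$ takes values in $[1-\varepsilon,1]$.

The measures $\mu$ and $\mu'$ have the same conditional laws given $x_a$. Using these laws, define

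$$G=\mathbb E[F\mid x_a],\qquad q=\mathbb E[H\mid x_a]-\operatorname{Var}(F\mid x_a).$$

By the law of total variance, we must show that $\operatorname{Var}_{\mu'}G\le\mathbb E_{\mu'}q$.

We use the induction hypothesis twice. First, pinning $x_a$ as well and taking $g_a=0$ gives $q\ge0$. Second, under $\mu$, taking $g_a=\frac{\varepsilon}{1-\varepsilon}(G-\mathbb E_\mu G)$ gives

$$\frac{\operatorname{Var}_\mu G}{(1-\varepsilon)^2}\le\mathbb E_\mu q+\frac{\varepsilon\operatorname{Var}_\mu G}{(1-\varepsilon)^2},$$

that is, $\operatorname{Var}_\mu G\le(1-\varepsilon)\mathbb E_\mu q$. Consequently,

$$z\operatorname{Var}_{\mu'}G\le\mathbb E_\mu\big[\psi\,(G-\mathbb E_\mu G)^2\big]\le(1-\varepsilon)\mathbb E_\mu q\le\mathbb E_\mu[\psi q]=z\,\mathbb E_{\mu'}q.\qquad∎$$

### 2. Proof of Claim 3

Under any product measure,

$$\operatorname{Var}\Big(\sum_Bw_Bv_B\Big)\le\Big(\max_i\sum_{B\ni i}w_B\Big)\sum_Bw_B\,\mathbb Ev_B^2. \tag{B2}$$

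This is the variance drop inequality [24]. To see it, order the nodes and let $M_i v=\mathbb E[v\mid x_{\le i}]-\mathbb E[v\mid x_{<i}]$. By independence, $M_iv_B=0$ for $i\notin B$. Apply Cauchy–Schwarz to $\sum_{B\ni i}w_BM_iv_B$, and sum over $i$.

Pinnings of $\pi$ are product measures, so (B2) gives (4) with $\lambda=c$. Claim 2, applied to the two sides of (B2), now gives (5).

For the gap, take $h=\sum_i(f-\mathbb E_p[f\mid x_{\mathcal V\setminus i}])^2$. A conditional mean minimizes the mean square error, so the Efron–Stein inequality gives $\operatorname{Var}_{\pi^\tau}f\le\mathbb E_{\pi^\tau}h$. Claim 2 yields part 1.

By (2), $\pi/p\le e^{\ell n}$. The transition operator is positive semidefinite. After $T$ steps from $\pi$, the total variation distance is therefore at most $\frac12e^{\ell n/2-(1-c)T/n}$. The same holds for every $\mu_j$.

Finally, $Z=\prod_j\mathbb E_{\mu_{j-1}}\psi_{a_j}$, and the values of each $\psi_{a_j}$ differ by a factor of at most $1/(1-c)$. Estimating each expectation by a sample mean, to relative error $\delta/(2|\mathcal A|)$, proves part 3. ∎

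## Appendix C: Proof of Claim 4

Here $\ell\le1/40$. By continuity, we may assume that $\nu$ has full support. Write $\phi(s)=s\log s-s+1$. We use the elementary bounds

$$(\sqrt s-1)^2\le\phi(s)\le(s-1)^2,\qquad \phi(s)\le\tfrac12(s-1)^2\ \text{ for }s\ge1.$$

We will construct a channel from the configuration $\mathbf x$ to an observation $Y$ such that every posterior $p(\cdot\mid Y)$ is a pinning of $\pi$, and

$$\mathbb E_\nu\,\mathrm D\big(\nu(\cdot\mid Y)\,\|\,p(\cdot\mid Y)\big)\ge\tfrac13\mathrm D(\nu\|p). \tag{C1}$$

The channel depends on $\nu$, but the same channel is applied to both measures.

### 1. A bound on the region marginals

Let $\mu$ be a pinning of the measure proportional to $\pi e^{s\Phi}$, with $0\le s\le1$. Let $\rho\ll\mu$, and let $f_a=\rho_a/\mu_a$ be the ratio of their marginals on $a$. We show that

$$Q(\rho,\mu)\equiv\sum_a\beta_a\,\mathbb E_\mu\frac{(f_a-1)^2}{\max(1,f_a)}\le8\ell\,\mathrm D(\rho\|\mu). \tag{C2}$$

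Put $v_a=(f_a-1)/\max(1,f_a)\in[-1,1]$, and set $U=\sum_a\beta_av_a$ and $W=\sum_a\beta_av_a^2$. Then $\mathbb E_\rho U-\mathbb E_\mu U=Q$ and $\mathbb E_\mu W\le Q$.

For $0\le t\le t_0\equiv1/(5\ell)$, the measure proportional to $\mu e^{tU}$ has load at most $(1+2t)\ell\le1/2$. Denote its moments by a subscript $t$. By (5), and since $v_a^4\le v_a^2$, both $\operatorname{Var}_tU$ and $\operatorname{Var}_tW$ are at most $2\ell\,\mathbb E_tW$. Hence

$$\frac{d}{dt}\mathbb E_tW=\operatorname{Cov}_t(U,W)\le2\ell\,\mathbb E_tW.$$

It follows that $\mathbb E_tW\le e^{2/5}Q$ and $\operatorname{Var}_tU\le3\ell Q$. Integrating twice, and using the variational formula for relative entropy,

$$t_0Q\le\mathrm D(\rho\|\mu)+\log\mathbb E_\mu e^{t_0(U-\mathbb E_\mu U)}\le\mathrm D(\rho\|\mu)+\tfrac3{10}t_0Q.$$

This proves (C2).

### 2. First stage: slowed clocks

Draw $\mathbf x\sim\nu$. For $t\in[0,1]$, each region has a clock. When the clock of $a$ rings, we observe this and the value $\mathbf x_a$.

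Let $\tau_t$ be the values observed so far, and $\nu_t$ the posterior of $\mathbf x$. Define the reference measure $\bar\mu_t\propto\pi^{\tau_t}e^{(1-t)\Phi}$, and let $f_a^t$ be the ratio of the marginals of $\nu_t$ and $\bar\mu_t$ on $a$. Given $\mathbf x$ and the past observations, the clock of $a$ has rate

$$r_a^t(\mathbf x_a)=\frac{\Phi_a(\mathbf x_a)}{\max(1,f_a^t(\mathbf x_a))}.$$

Between rings,

$$\partial_t\log\nu_t=-\sum_a\big(r_a^t-\mathbb E_{\nu_t}r_a^t\big),\qquad\partial_t\log\bar\mu_t=-\big(\Phi-\mathbb E_{\bar\mu_t}\Phi\big).$$

At a ring of $a$, both measures are conditioned on $\mathbf x_a$. The rates are bounded and Lipschitz in $\nu_t$, so the process is well defined.

Let $k(t)=\mathbb E\,\mathrm D(\nu_t\|\bar\mu_t)=\mathbb E\log\big(\nu_t(\mathbf x)/\bar\mu_t(\mathbf x)\big)$. A ring of $a$ subtracts $\log f_a^t(\mathbf x_a)$ from this logarithm. Adding the drift and the jumps gives, for almost every $t$,

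$$k'(t)=\mathbb E\sum_a\mathbb E_{\bar\mu_t}\Big[\Phi_a\big(f_a^t-1-\min(1,f_a^t)\log f_a^t\big)\Big].$$

The inner parenthesis is non-negative when $f_a^t\ge1$. Otherwise it equals $-\phi(f_a^t)\ge-(f_a^t-1)^2$. By (C2), $k'\ge-8\ell k$, and so

$$k(t)\le e^{8\ell(1-t)}k(1). \tag{C3}$$

The likelihood of the observed history, as a function of $x$, is proportional to the indicator of $\tau_1$ times $\exp(-\int_0^1\sum_ar_a^t(x_a)\,dt)$. Thus the posterior of $p$ is proportional to $\pi^{\tau_1}e^{\sum_ag_a}$, where

$$g_a=\int_0^1(\Phi_a-r_a^t)\,dt\in[0,\beta_a].$$

This leftover interaction is small under $\nu$. Given the history up to time $t$, $\mathbf x$ has law $\nu_t$. Hence Cauchy–Schwarz, (C2) and (C3) give

$$\begin{aligned}\mathbb E\sum_a\frac{g_a(\mathbf x_a)^2}{\beta_a}&\le\int_0^1\mathbb E\sum_a\beta_a\,\mathbb E_{\nu_t}\Big(1-\frac1{\max(1,f_a^t)}\Big)^2dt\\&\le\int_0^1\mathbb E\,Q(\nu_t,\bar\mu_t)\,dt\le(e^{8\ell}-1)\,k(1).\end{aligned} \tag{C4}$$

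### 3. Second stage: removing the leftover interaction

Condition on the first stage. Then $\mathbf x\sim\nu_1$, and $\bar\pi\equiv\pi^{\tau_1}=\bar\mu_1$ is a product measure. Given $\mathbf x$, draw independent Poisson variables $\omega_a$ with means $\beta_a+g_a(\mathbf x_a)$. Let $S$ be the union of the regions with $\omega_a>0$, and observe $\omega$ and $\mathbf x_S$. This completes $Y$.

The factors $e^{-g_a}$ in the likelihood cancel the leftover interaction, and the other factors depend only on $x_S$. Hence $p(\cdot\mid Y)=\bar\pi(\cdot\mid\mathbf x_S)$, as required.

Let $T$ be the expected relative entropy between the two final posteriors, given the first stage. Order the nodes. The chain rule and convexity give

$$T\ge\sum_i\mathbb E\Big[\mathbf 1_{i\notin S}\,\mathrm D\big(\mathrm{Law}(\mathbf x_i\mid\mathbf x_{<i},\,i\notin S)\,\|\,\bar\pi_i\big)\Big]. \tag{C5}$$

Fix $i$ and $\mathbf x_{<i}$. Let $q=f\bar\pi_i$ be the law of $\mathbf x_i$ given $\mathbf x_{<i}$, and define

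$$\theta(x_i)=\mathbb P(i\notin S\mid\mathbf x_{<i},x_i)\in[1-2\ell,1].$$

Put $\bar\theta=\mathbb E_q\theta$, $V_i=\operatorname{Var}_q\theta$ and $k_i=\mathrm D(q\|\bar\pi_i)$. The conditional contribution to (C5) is

$$\bar\theta\,\mathrm D(\theta q/\bar\theta\,\|\,\bar\pi_i)\ge\mathbb E_{\bar\pi_i}[\theta f\log f]=\mathbb E_{\bar\pi_i}[\theta\phi(f)]+\mathbb E_{\bar\pi_i}[(\theta-\bar\theta)(f-1)].$$

The first term is at least $(1-2\ell)k_i$. In the second, write $f-1=2\sqrt f(\sqrt f-1)-(\sqrt f-1)^2$. By Cauchy–Schwarz, that term is at least $-2\sqrt{V_ik_i}-2\ell k_i$. The contribution is therefore at least $(\frac34-4\ell)k_i-4V_i$.

We have $\sum_i\mathbb Ek_i=\mathrm D(\nu_1\|\bar\pi)$. Writing $I$ for mutual information, Pinsker's inequality gives

$$2\sum_i\mathbb EV_i\le\sum_iI(\mathbf x_i;\omega\mid\mathbf x_{<i})=I(\mathbf x;\omega)\le\mathbb E\sum_a\beta_a\,\phi\Big(1+\frac{g_a}{\beta_a}\Big)\le\mathbb E\sum_a\frac{g_a^2}{2\beta_a}.$$

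The bound on $I(\mathbf x;\omega)$ compares $\omega$ with independent Poisson variables of means $\beta_a$. We obtain

$$T\ge\Big(\tfrac34-4\ell\Big)\mathrm D(\nu_1\|\bar\pi)-\mathbb E_{\nu_1}\sum_a\frac{g_a^2}{\beta_a}.$$

Averaging over the first stage, and using (C4), (C3) and $\ell\le1/40$,

$$\mathbb ET\ge\Big(\tfrac74-4\ell-e^{8\ell}\Big)e^{-8\ell}k(0)\ge\tfrac13\mathrm D(\nu\|p).$$

This is (C1).

### 4. End of the proof

For product measures, (6) holds with constant $1$. This is Shearer's inequality (see [11]). Apply it to the pair $\nu(\cdot\mid Y)$, $p(\cdot\mid Y)$, and average over $Y$.

Both measures pass through the same channel. By the chain rule, the expected relative entropy given $(Y,x_{\mathcal V\setminus B})$ is thus at most the one given $x_{\mathcal V\setminus B}$ alone. Together with (C1), this proves (6).

With singleton blocks, (6) and convexity show that one step of the sampler multiplies relative entropy by at most $1-1/(3n)$. Since $\mathrm D(\pi\|p)\le\ell n$, Pinsker's inequality gives the mixing bound. ∎

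## Appendix D: Consequences of the variance bounds

### 1. Proof of Claim 5

We use the detectability lemma and its converse [25]. For orthogonal projections $P_1,\dots,P_m$ and $f'=P_m\cdots P_1f$, they state that

$$\frac1{D^2}\sum_j\|(1-P_j)f'\|^2\le\|f\|^2-\|f'\|^2\le4\sum_j\|(1-P_j)f\|^2.$$

The first inequality requires each projection to commute with all but at most $D$ of the others. The second holds in general.

Fix a pinning of $\pi$, and partition the network into independent sets $I_1,\dots,I_{D+1}$. The projections $\mathbb E[\cdot\mid x_{\mathcal V\setminus i}]$ commute for non-adjacent nodes, and their product over $I_j$ is $\mathbb E[\cdot\mid x_{\mathcal V\setminus I_j}]$.

Take $f$ of mean zero. The first inequality, for the single-node projections grouped by these sets, gives $\kappa\|f'\|^2\le D^2(\|f\|^2-\|f'\|^2)$. The second, for the $D+1$ grouped projections, then gives

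$$\operatorname{Var}f\le4\Big(1+\frac{D^2}\kappa\Big)\sum_j\mathbb E\operatorname{Var}(f\mid x_{\mathcal V\setminus I_j}).$$

Each conditional law on the right is a product measure, so (B2) yields (4) with $\lambda=Kc$. Now apply Claim 2 with $h=\kappa^{-1}\sum_i(f-\mathbb E_p[f\mid x_{\mathcal V\setminus i}])^2$. ∎

### 2. Proof of Claim 6

After subtracting constants, the interaction is absolutely summable by (2). Absorb its single-site terms into $\pi$. Let $v$ depend on a finite set $B$. In a box with free boundary, add $t$ times the sum of the translates of $v$ inside the box to the logarithm of the weight.

For small $|t|$, the load stays below some $c'<1$, uniformly in the box. By (5), the second derivative of the log-partition function per site lies in $[0,|B|\|v\|_\infty^2/(1-c')]$. The limiting pressure is therefore differentiable at $t=0$.

For absolutely summable interactions, translation-invariant Gibbs measures exist, and the mean of $v$ under each is a subgradient of this pressure at $0$ [3, Chs. 15–16]. They thus all agree on every local function $v$. ∎

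## Appendix E: Proof of Claim 7

### 1. A single region

Let $b$ be proportional to $\psi_a$ times a positive product measure on $X^a$. Its density with respect to that measure lies in some interval $[(1-\varepsilon_a)M,M]$. So does the ratio of the variances of any non-constant function under the two measures. Variances of single-node functions $u_i$ add under the product measure, and hence

$$(1-\varepsilon_a)\sum_i\operatorname{Var}_bu_i\le\operatorname{Var}_b\sum_iu_i\le\frac1{1-\varepsilon_a}\sum_i\operatorname{Var}_bu_i. \tag{E1}$$

These measures form an exponential family, whose statistics are the indicators of all but one symbol at each node. Their mean vector $m$ ranges over a product of open simplices. The natural parameter has Jacobian $\Sigma(m)^{-1}$, where $\Sigma$ is the covariance matrix.

For two members $b,b'$, with $y=m'-m$, it follows that $J(b',b)=\int_0^1y^\top\Sigma(m+sy)^{-1}y\,ds$. Replacing $\Sigma$ by its single-node diagonal blocks gives $\sum_iJ(b_i',b_i)$ instead. Thus (E1) implies

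$$(1-\varepsilon_a)\sum_iJ(b_i',b_i)\le J(b',b)\le\frac1{1-\varepsilon_a}\sum_iJ(b_i',b_i). \tag{E2}$$

### 2. The fixed point

Every update lands in the compact convex set $\mathcal K$ of messages with $\max\eta_{a\to i}-\min\eta_{a\to i}\le\beta_a$. By Brouwer's theorem, there is a fixed point $\eta$, with beliefs $b$.

Take any other messages $\tilde\eta$, with update $\tilde\eta'$ and region belief $\tilde b_a$. Let $q_i$ be the marginals of $\tilde b_a$. Up to a constant,

$$\log(q_i/b_i)=(\tilde\zeta-\zeta)_{i\to a}+(\tilde\eta'-\eta)_{a\to i}.$$

Moreover, $J(\tilde b_a,b_a)=\sum_{i\in a}\langle(\tilde\zeta-\zeta)_{i\to a},q_i-b_i\rangle$. Hence (E2) gives

$$\sum_{i\in a}\big\langle(\tilde\eta'-\eta)_{a\to i},\,q_i-b_i\big\rangle\le\varepsilon_a\sum_{i\in a}J(q_i,b_i). \tag{E3}$$

If $\tilde\eta$ is also a fixed point, summing over $a$ gives $\sum_iJ(\tilde b_i,b_i)\le c\sum_iJ(\tilde b_i,b_i)$. The node beliefs therefore agree. By (E2) so do the region beliefs, and then so do the messages.

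For convergence, let $c<1/2$. Use the norm $\|\dot\eta\|^2=\sum_iN_i$, where $N_i=\sum_{a\ni i}\operatorname{Var}_{\pi_i}(\dot\eta_{a\to i})/\varepsilon_a$. At any point of $\mathcal K$, with region beliefs $\tilde b_a$, the derivative of (3) is

$$\dot\eta'_{a\to i}=\mathbb E_{\tilde b_a}\Big[\sum_{j\in a\setminus i}\dot\zeta_{j\to a}\,\Big|\,x_i\Big].$$

On centered single-node functions under $\tilde b_a$, this map is self-adjoint, with quadratic form $\operatorname{Var}\sum_iu_i-\sum_i\operatorname{Var}u_i$. By (E1), its norm is at most $\varepsilon_a/(1-\varepsilon_a)$.

By (2), the marginals of $\tilde b_a$ have densities in $[1-c,(1-c)^{-1}]$ with respect to the $\pi_i$. Also, $\operatorname{Var}_{\pi_j}\dot\zeta_{j\to a}\le(c-\varepsilon_a)N_j$ by Cauchy–Schwarz. Since $c<1/2$ implies $c-\varepsilon_a\le c(1-\varepsilon_a)^2$,

$$\|\dot\eta'\|^2\le\frac1{(1-c)^2}\sum_a\sum_{j\in a}\frac{\varepsilon_a(c-\varepsilon_a)}{(1-\varepsilon_a)^2}N_j\le\Big(\frac c{1-c}\Big)^2\|\dot\eta\|^2.$$

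The update is thus a contraction on $\mathcal K$.

### 3. Marginals

Draw $\mathbf x\sim p$, set $\eta^1_{a\to i}=\Phi_a(\cdot,\mathbf x_{a\setminus i})$, and iterate (3). This gives random messages $\eta^t$ and beliefs $b^t$.

Measure the distance between nodes by the number of regions crossed. Let $\mathcal F_i^t$ and $\mathcal F_a^t$ be generated by the variables at distance at least $t$ from $i$ and from the set $a$, respectively. For $i\in a$,

$$\mathcal F_i^t\supseteq\mathcal F_a^t\supseteq\mathcal F_i^{t+1}.$$

Balls of radius $2R$ in the incidence graph are trees. Hence $b_i^t$ is the law of $\mathbf x_i$ given $\mathcal F_i^t$ for $t\le R$. Likewise, $b_a^t$ is the law of $\mathbf x_a$ given $\mathcal F_a^t$ for $t<R$.

Apply (E3) to $\tilde\eta=\eta^t$ with $t<R$, and take expectations. On the left, $\eta_{a\to i}^{t+1}$ is $\mathcal F_i^{t+1}$-measurable, so $q_i$ may be replaced by $b_i^{t+1}$. On the right, $q_i=\mathbb E[b_i^t\mid\mathcal F_a^t]$, so convexity gives $\mathbb EJ(q_i,b_i)\le\mathbb EJ(b_i^t,b_i)$. Summing over $a$,

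$$S_{t+1}\le c\,S_t,\qquad\text{where }S_t\equiv\sum_i\mathbb EJ(b_i^t,b_i).$$

The range of $\log(b_i^1/b_i)$ has length at most $2\ell$. Since $J$ is the integral of the variance of this function along the exponential interpolation, $S_1\le n\ell^2$. Finally, $p_i=\mathbb Eb_i^R$, so convexity gives $\sum_iJ(p_i,b_i)\le S_R\le n\ell^2c^{R-1}$.

### 4. Partition function

Replace $\psi_a$ by $e^{s\Phi_a}$ for $0\le s\le1$, which does not increase the load. For positive factors, every minimizer of the Bethe free energy comes from a BP fixed point, where its value is $-\log Z_{\rm NIB}$ [26]. The minimizer is thus unique, and the envelope theorem gives

$$\frac d{ds}(\log Z-\log Z_{\rm NIB})=\sum_a\big(\mathbb E_{p_a}\Phi_a-\mathbb E_{b_a}\Phi_a\big).$$

By Pinsker's inequality and Cauchy–Schwarz, its absolute value is at most $\frac12(n\ell)^{1/2}\big(\sum_a\beta_aJ(p_a,b_a)\big)^{1/2}$. Convexity and (E2) give

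$$\sum_a\beta_aJ(p_a,b_a)\le\sum_a\beta_a\,\mathbb EJ(b_a^{R-1},b_a)\le\frac{\ell\,S_{R-1}}{1-c}\le\frac{n\ell^3c^{R-2}}{1-c}.$$

The two partition functions agree at $s=0$. Integrating over $s$ completes the proof. ∎

## Appendix F: Proof of Claim 8

Let $t=c_0/4$, and let $k$ be the least odd integer with $k\ge32/t^2$. Place spins $\pm1$ on a complete $k$-ary tree. Each internal node $v$ forms a region with its children, with factor $1+t\,x_v\operatorname{maj}(x_{\text{children}})$. Such a factor has contrast at most $2t$.

Summing from the leaves upward transforms the mean of the spins by $m\mapsto tM(m)$. Here $M(m)$ is the mean of the majority of $k$ independent spins of mean $m$.

The function $M$ is odd. It is increasing and concave on $[0,1]$, since $M'(m)\propto(1-m^2)^{(k-1)/2}$. Chebyshev's inequality gives $M(t/2)\ge3/4$. Hence $tM(m)\ge3m/2$ for $0\le m\le t/2$, and $tM(m)\ge t/2$ for $m\ge t/2$. This proves part 1.

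For part 2, attach new spins $y_1,\dots,y_g$ to each leaf $v$. Give them the factors $1+t\,x_vy_gy_1$ and $1+t\,y_jy_{j+1}$ for $j<g$. The girth is $g$. Each node lies in at most two regions, so the load is at most $4t=c_0$.

Summing over the $y_j$ leaves a factor proportional to $1+t^gx_v$. The recursion therefore starts from $m=t^g>0$, and the root of a deep enough tree has mean at least $t/2$. On the other hand, uniform messages solve (3), and by Claim 7 they are the only fixed point. The total variation error at the root is thus at least $t/4=c_0/16$. ∎
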